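\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Zero-Crossing Timing of the Exact Inversion for Dual-Bridge Series Resonant DC/DC Converter: Global Convergence at Low Loss and Small Ripple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact feedforward inversion of the dual-bridge series resonant converter (DB SRC) gives four switching times per half-cycle. This paper asks from which event those times should be counted: the modulator clock or the zero crossing of the tank current. The choice does not affect the steady state, but it decides whether that state is reached. Operation is above resonance, with positive commutation margins. For a lossless tank between fixed voltages, counting all four times from the crossing gives convergence from every initial capacitor voltage, with multiplier $-\cos(\pi/F_n)$ at normalized frequency $F_n$. One inequality decides the local stability of the other fifteen assignments. The main theorem adds the output capacitor and a nonlinear load. Assume forward power flow and a nondecreasing load characteristic of bounded slope through the design point. If the tank loss is small enough and the output capacitance large enough, every start at zero current leads to the same periodic orbit, however large the two capacitor voltages are. No commutation along the way has the wrong current polarity.
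\end{abstract}

% ==============================================================
\section{Introduction}
% ==============================================================

In a dual-bridge series resonant converter (DB SRC), soft switching depends on where the bridge edges lie relative to the zero crossing of the tank current. Feedforward maps that place these edges were obtained from the first harmonic approximation in \cite{BGG}, and exactly, by state-plane analysis, by Borisevich \cite{Bor}. Both invert a steady-state model. If the resulting pattern is played from a clock, any initial error rings forever in the lossless tank.

It is remarked in \cite{Bor} that the exact maps produce time intervals, so the controller could equally work with times between edges and zero crossings. This leaves a choice. Each of the four edges can be timed from the clock or from the latest crossing, and all sixteen assignments share the designed orbit. Which of them make the converter go to it?

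Timing switches from the current is an old idea. It appears in diode conduction angle control \cite{OL}, self-sustained oscillation \cite{PJJ} and secondary-side delay-time control \cite{Jang}. The closest scheme is Adragna's time-shift control \cite{Adr}, which reverses the primary bridge a set time after the crossing and is known to give low-order small-signal dynamics. The law studied below is its four-edge version. Sampled-data models \cite{FA} provide local stability tests for resonant converters, and the bifurcations caused by a switching delay in a resonant inverter are studied in \cite{BEP}.

The strongest global results we know are those of Zaupa et al.\ \cite{Z1,Z2}, who obtain a unique, almost globally attractive limit cycle under two-level and three-level state feedback. However, those theorems concern a second-order tank driven by one bridge. An active rectifier and a dc output state are outside their scope.

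In this paper, we prove a global result for the third-order switched circuit, with both bridges active, a nonlinear load, and the sign of the current as the only feedback. For the designs specified in Section~II, the main contributions are:
\begin{enumerate}
\item An exact scalar transient model of the lossless converter with fixed dc voltages, and its global convergence (Theorem~\ref{t:ideal}).
\item A proof that, for forward power flow, zero-crossing timing makes the ideal output characteristic strictly decreasing (Theorem~\ref{t:J}).
\item Convergence from all initial capacitor voltages, for forward power flow and monotone loads of bounded slope, at low loss and large output capacitance (Theorem~\ref{t:main}).
\item For the ideal converter, the local classification of all other assignments, and the condition under which the inversion has unstable zero dynamics (Theorems~\ref{t:mixed} and~\ref{t:zero}).
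\end{enumerate}
All proofs are given in Appendix~A.

% ==============================================================
\section{Converter Topology and Modulation}
% ==============================================================

\subsection{Circuit Description}

We use the normalization of \cite{Bor}: $x=v_C/V_{in}$, $y=Z_0i_L/V_{in}$ and $G=nV_{out}/V_{in}$, where $Z_0=\sqrt{L/C}$ and $n$ is the turns ratio. Time $t$ is in units of $\sqrt{LC}$. With ideal switches and bridge states $u,w\in\{-1,0,1\}$,
\begin{equation}\label{e:model}
\begin{gathered}
x'=y,\qquad y'=u-Gw-x-\mu y,\\
\kappa G'=wy-I(G).
\end{gathered}
\end{equation}
Here $\mu Z_0\ge0$ is the tank resistance, $\kappa=C_{out}/(n^2C)$, and $I=Z_0i_{load}/(nV_{in})$. The body diodes keep $G\ge0$: at $G=0$ the right side of the last equation is replaced by its positive part. The \emph{ideal converter} is the model of \cite{Bor}, with $\mu=0$ and $G$ held constant.

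\subsection{Switching Waveforms and Control Variables}

Let $F_n>1$ be the ratio of switching to resonant frequency, and put $\Theta=\pi/F_n$. A hat denotes division by $F_n$. The modulation is set by the primary on-time $d$, the secondary shorting time $s$, and the commutation angles $\sigma$ (primary rising edge to crossing) and $\delta$ (crossing to first secondary edge). Measured from a positive-going crossing, the edges occur at
\begin{equation}
\tau_1=\hat\delta,\quad \tau_2=\hat\delta+\hat s,\quad
\tau_3=\hat d-\hat\sigma,\quad \tau_4=\Theta-\hat\sigma .
\end{equation}
At the crossing $(u,w)=(1,-1)$. Edges 1 and 2 each raise $w$ by one, and edges 3 and 4 each lower $u$ by one. Edge $i$ therefore lowers the tank voltage by $h_i$, where $h_1=h_2=G$ and $h_3=h_4=1$.

The inversion formulas of \cite{Bor} solve
\begin{equation}\label{e:inv}
\sum_{i=1}^4h_i\sin(\tau_i-\Theta/2)=0
\end{equation}
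for $\tau_3$ in buck mode and for $\tau_2$ in boost mode. A \emph{design} consists of $\Theta\in(0,\pi)$, a gain $G^*>0$, and delays
\[
0<\tau_1\le\tau_2<\Theta,\qquad 0<\tau_3\le\tau_4<\Theta
\]
that satisfy \eqref{e:inv} at $G=G^*$. In particular, $\sigma,\delta>0$.

A design is \emph{forward} if $\tau_1+\tau_2<\tau_3+\tau_4$. The two switching orders treated in \cite{Bor} have $\tau_1\le\tau_3$ and $\tau_2\le\tau_4$. They are forward unless both are equalities, in which case no power is transferred.

Define the edge phasors
\begin{equation}
\begin{gathered}
\zeta_s=e^{j\tau_1}+e^{j\tau_2},\qquad \zeta_p=e^{j\tau_3}+e^{j\tau_4},\\
\zeta(G)=\zeta_p+G\zeta_s .
\end{gathered}
\end{equation}
Then \eqref{e:inv} says that $\arg\zeta(G^*)=\Theta/2$. For a forward design $\arg\zeta_s<\Theta/2<\arg\zeta_p$, so $\Re\zeta_s>0$.

\subsection{Zero-Crossing Timing}

A \emph{lobe} is the interval between consecutive zeros of the current. On a positive lobe the law is:
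\begin{itemize}
\item Start a timer, with $(u,w)=(1,-1)$.
\item Execute edge $i$ when the timer reads $\tau_i$.
\item When the current returns to zero, execute any remaining edges at once and begin the next lobe. Such edges are called \emph{forced}.
\end{itemize}
Negative lobes are mirror images. We change the signs of $x,y,u,w$ after each lobe, so that all lobes are positive.

The state at the start of a lobe is described by $G$ and
\begin{equation}
r=1+G-x,
\end{equation}
which is the radius of the first state-plane arc and the initial slope of the current. If $r\le0$, the lobe has length zero and the next radius is $2(1+G)-r$.

By construction, every edge lowers the tank voltage while $y\ge0$. This is the polarity condition for soft switching, and it holds in all transients. Forced edges meet it with zero margin.

% ==============================================================
\section{Exact State-Plane Analysis of Transients}
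% ==============================================================

Write $(t)_+=\max(t,0)$ and
\begin{equation}\label{e:F}
F(t)=-r\cos t+\sum_ih_i\cos\big((t-\tau_i)_+\big).
\end{equation}

\begin{theorem}[Ideal converter]\label{t:ideal}
Apply zero-crossing timing, with the delays of a design, to the ideal converter at any $G\ge0$.
\begin{enumerate}
\item A lobe with $r>0$ has length $T(r,G)\in(0,\pi)$, and the next radius is
\begin{equation}\label{e:f}
f(r,G)=\max_{0\le t\le\pi}F(t),\qquad \partial_rf=-\cos T .
\end{equation}
\item If $\Re\zeta(G)>0$, the radii $r_k$ converge exponentially to a limit $r_\infty(G)$ independent of $r_0$. Otherwise $r_k\to\infty$.
\item At $G=G^*$ the limit is the designed orbit, with half-period $\Theta$ and radius $r^*=|\zeta|/(2\cos(\Theta/2))$. Its half-cycle multiplier is $-\cos(\pi/F_n)$.
\end{enumerate}
\end{theorem}

The converter thus finds the designed frequency without a clock. The multiplier does not depend on the gain, the mode or the commutation angles, and it vanishes at $F_n=2$. When no edge is forced, a lobe obeys
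\begin{equation}\label{e:tri}
\boxed{\zeta=r_k+r_{k+1}e^{jT_k}},\qquad r_{k+1}=|\zeta-r_k| .
\end{equation}
This describes a triangle, and the inversion of \cite{Bor} is its isosceles case $r_k=r_{k+1}$.

% ==============================================================
\section{Output Characteristic and Global Convergence}
% ==============================================================

\subsection{Output Characteristic}

Let $J(G)$ be the mean of $wy$ on the limit orbit of Theorem~\ref{t:ideal}, with the delays held fixed. The transconductance of \cite{Bor} is $W=nJ/Z_0$. Put $\phi(t)=\sgn(t)(1-\cos t)$ and
\begin{equation}\label{e:SK}
S=\sum_{i,l}\sin(\tau_i-\tau_l),\qquad K=\sum_{i,l}\phi(\tau_i-\tau_l),
\end{equation}
where $i\in\{3,4\}$ and $l\in\{1,2\}$.

\begin{theorem}[Positive output conductance]\label{t:J}
For a forward design, $J$ is continuous and strictly decreasing on the half-line $\{G\ge0:\Re\zeta(G)>0\}$, including the part where edges are forced. Moreover $S,K>0$, and
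\begin{align}
J^*:=J(G^*)&=\frac{S\tan(\Theta/2)-K}{2\Theta},\label{e:J}\\
J'(G^*)&=-\frac{S}{\Theta^2|\zeta|^2}\left(S\,\frac{\Theta-\sin\Theta}{1+\cos\Theta}+K\right).\label{e:dJ}
\end{align}
\end{theorem}

Under clocked modulation $\Theta$ is fixed, and the output current \eqref{e:J} does not depend on $G$. Under zero-crossing timing, a rise of the output voltage shortens the lobes and lowers the current. This damps the output capacitor without dissipation.

\subsection{Converter with Output Capacitor and Load}

\begin{theorem}[Global convergence]\label{t:main}
For every forward design and every $Y\ge0$ there is $\varepsilon_0>0$ with the following property. Suppose that
\[
\varepsilon:=\mu+1/\kappa\le\varepsilon_0,
\]
and let the load $I\in C^1[0,\infty)$ satisfy $0\le I'\le Y$ and $I(G^*)=J^*$. Then, for \eqref{e:model} under zero-crossing timing:
\begin{enumerate}
\item From every initial state with $y=0$, $x\in\mathbb R$ and $G\ge0$, each lobe ends in finite time, and $(r_k,G_k)$ converges to one and the same fixed point of the lobe map.
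\item The fixed point is exponentially stable. Errors eventually contract, in a fixed norm, by a factor of at most $1-\Theta|J'(G^*)|/(2\kappa)$ per lobe.
\item The corresponding periodic orbit has no forced edge. Its output voltage, frequency and commutation angles are within $O(\varepsilon)$ of the design values.
\end{enumerate}
\end{theorem}

The threshold $\varepsilon_0$ is independent of the initial state. The theorem covers resistors, batteries with internal resistance and constant-current loads, and it allows $\mu=0$. With $\mu=0$ and a constant-current load, clocked modulation has no attracting orbit in $G>0$, since the energy of the difference of two nearby solutions is conserved.

The usual reduction to a slow equation for $G$ does not suffice for the proof. If $\tau_3+\tau_4\ge\pi$, then $\Re\zeta(0)\le0$. By Theorem~\ref{t:ideal}, the ideal tank then has no steady state while the output is discharged. The proof follows the trajectory through this resonant growth.

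% ==============================================================
\section{Controller Architecture}
% ==============================================================

\subsection{Mixed Timing}

Suppose that the edges in a set $E$ are timed from the crossing, while the others follow a clock of half-period $\Theta$.

\begin{theorem}[The other fifteen assignments]\label{t:mixed}
Let $E\ne\{1,2,3,4\}$. In the ideal converter at $G^*$, the designed orbit is locally exponentially stable if and only if
\begin{equation}\label{e:crit}
\boxed{\sum_{i\in E}h_i\cos\tau_i>0 .}
\end{equation}
It is unstable if the sum is negative. Exactly four of these sets satisfy \eqref{e:crit} at every forward design: $\{1\}$, $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$.
\end{theorem}

Thus an edge that follows the current damps the tank exactly when its delay is less than a quarter of the resonant period.

\subsection{Cycle-by-Cycle Regulation of $\sigma$ and $\delta$}

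The controller of \cite{Bor} corrects the commutation angles through $\beta=\sigma+\delta$ and an aggregated parameter $q$. The parameter $q$ moves one edge: $m=3$ in buck mode and $m=2$ in boost mode. Holding $\sigma$ and $\delta$ exactly at a fixed frequency fixes the crossings and the other three edges. The motion of edge $m$ that remains is governed by the following zero.

\begin{theorem}[Zero dynamics of the inversion]\label{t:zero}
For the ideal converter linearized at a design, the half-cycle transfer function from the time of edge $m$ to the crossing time has the zero
\begin{equation}
\lambda_0=-\frac{\cos\tau_m}{\cos(\Theta-\tau_m)},
\end{equation}
taken as infinite if the denominator vanishes. We have $|\lambda_0|<1$ for $\tau_m>\Theta/2$ and $|\lambda_0|>1$ for $\tau_m<\Theta/2$.

If $\sigma=\delta<\pi/2$, then at every $F_n>1$ the zero lies outside the unit circle exactly for $G^*<1/2$ in buck mode ($s=0$), and for $G^*<2$ in boost mode ($d=\pi$).
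\end{theorem}

The arcsine in the inversion formulas of \cite{Bor} equals $\tau_m-\Theta/2$. Its sign therefore tells whether the static inverse is also a stable dynamic inverse. Zero-crossing timing avoids this restriction because it lets the lobe length vary during a transient.

% ==============================================================
\section{Numerical Results}
% ==============================================================

Consider the point $\sigma=\delta=0.1$, $G^*=0.7$, $F_n=1.5$, $s=0$, $d=2.179$ tabulated in \cite{Bor}. Here $\tau=(0.067,0.067,1.386,2.028)$ and $\zeta=1.139+1.974j$. Table~\ref{tab} evaluates \eqref{e:f} from a discharged tank. Edge 4 is forced in the first two lobes. The error then roughly halves in each lobe, in agreement with $-\cos\Theta=1/2$.

\begin{table}[h]
\centering
\caption{Start-up of the ideal converter}\label{tab}
\begin{tabular}{c|cccccc}
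\toprule
$k$&0&1&2&3&4&$\infty$\\
\midrule
$r_k$&1.700&2.083&2.188&2.235&2.257&2.279\\
$T_k$&1.681&2.007&2.059&2.077&2.086&2.094\\
\bottomrule
\end{tabular}
\end{table}

Equations \eqref{e:J} and \eqref{e:dJ} give $J^*=0.548$ and $J'(G^*)=-2.25$. The four terms in \eqref{e:crit} are $0.698$, $0.698$, $0.184$ and $-0.441$. Timing the primary from the crossing while clocking the secondary would therefore make this orbit unstable.

% ==============================================================
\section{Conclusion}
% ==============================================================

The stability of the exact inversion depends on the event from which its times are counted.
\begin{enumerate}
\item In the ideal converter, counting all four from the crossing gives global convergence with multiplier $-\cos(\pi/F_n)$. The other assignments obey the local criterion \eqref{e:crit}.
\item For forward designs, convergence from all initial capacitor voltages persists with a monotone load of bounded slope, a small tank loss and a large output capacitor.
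\end{enumerate}
The threshold $\varepsilon_0$ comes from a compactness argument and has not been computed. Dead time, switch capacitance and the boundary case $\delta=0$ are not treated.

\onecolumn
\appendices
\section{Exact Transient Analysis of Dual-Bridge SRC}

Throughout, put
\[
M=1+G,\qquad \rho=r/M,\qquad \gamma=G/M,\qquad \tau_0=\min_i\tau_i .
\]
By \eqref{e:inv}, $\tau_0\le\Theta/2<\pi/2$. Also $\sum_ih_i=2M$. A superscript $+$ marks the value at the start of the next lobe.

\subsection{The lobe map: proof of Theorem~\ref{t:ideal}}

Let the timer run without regard to crossings. By superposition, the ideal converter has
\begin{equation}\label{e:y}
y(t)=r\sin t-\sum_ih_i\sin\big((t-\tau_i)_+\big),\qquad x(t)+M=F(t).
\end{equation}
On $(\tau,\pi)$, the ratio $\sin(t-\tau)/\sin t=\cos\tau-\sin\tau\cot t$ increases strictly from $0$ to $\infty$. Hence for $r>0$ the current has exactly one zero $T$ in $(0,\pi)$. It changes sign there, and $T>\tau_0$. The zero is continuous in $(r,G)$ and increasing in $r$.

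Since $F'=y$, the time $T$ is the unique maximizer of $F$ on $[0,\pi]$. After the sign change the next radius is $M+x(T)=F(T)$. A maximum of affine functions of $r$ is convex, and uniqueness of the maximizer gives $\partial_rf=-\cos T$. This proves part 1. The formula for $f$ extends continuously to $f(0,G)=2M$.

The quantities $T$ and $f_\gamma(\rho):=f/M$ depend only on $(\rho,\gamma)$, because $h/M=(\gamma,\gamma,1-\gamma,1-\gamma)$. They are continuous up to and including $\gamma=1$, and $f_\gamma$ is $4$-Lipschitz in $\gamma$. From $\rho\sin T\le2$ and $T>\tau_0$ we get $T\to\pi$ as $\rho\to\infty$, uniformly in $\gamma$. Furthermore,
\begin{equation}\label{e:lim}
-\Re\zeta=F(\pi)-r<f-r\le\sum_ih_i\cos\big((T-\tau_i)_+\big),
\qquad\text{so}\qquad f_\gamma(\rho)-\rho\to-\Re\zeta/M
\end{equation}
as $\rho\to\infty$, again uniformly in $\gamma$.

The function $f-r$ is strictly decreasing, from $2M$ to $-\Re\zeta$. If $\Re\zeta\le0$ it is positive everywhere, so $r_k$ increases without a finite limit. If $\Re\zeta>0$ it has a unique zero $r_\infty(G)$, continuous in $G$. By convexity, $f$ maps $[0,R]$ into itself whenever $R\ge\max(2M,r_\infty)$. On that interval $\tau_0\le T\le T(R,G)<\pi$, so $f$ is a contraction. This proves part 2.

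For $t\ge\max_i\tau_i$, equation \eqref{e:y} reads
\[
-F(t)+jy(t)=e^{jt}(r-\overline\zeta).
\]
Setting $t=T$ gives \eqref{e:tri}. At a design, $\zeta=r^*(1+e^{j\Theta})$. With $r=r^*$ we get $y(\Theta)=0$ and $F(\Theta)=r^*$. Since the zero is unique, $T=\Theta$ and $f=r^*$. This proves part 3. \qed

\subsection{The output characteristic: proof of Theorem~\ref{t:J}}

\subsubsection{Steady-state waveform}
Let $T=T_\infty(G)$ be the half-period of the limit orbit. By half-wave symmetry, an edge forced at $T$ is equivalent to an opposite edge at $0$. Accordingly, put $(p_i,\theta_i)=(1,\tau_i)$ if $\tau_i<T$, and $(p_i,\theta_i)=(-1,0)$ otherwise. On $(0,T)$,
\[
u-Gw=-\tfrac12\sum_{i=1}^4h_ip_i\sgn(t-\theta_i),\qquad
w=\tfrac12\sum_{l=1}^2p_l\sgn(t-\theta_l).
\]
Let $\psi(t)=\tan(T/2)\sin t-\phi(t)$. This function is odd and $C^1$, and $\psi''+\psi=-\sgn t$. On $[0,T]$ it equals $\cos(t-T/2)/\cos(T/2)-1$, so $\psi(t-T)=-\psi(t)$ there. The half-wave symmetric response is unique because $T<\pi$. It is therefore
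\[
x(t)=\tfrac12\sum_{i=1}^4h_ip_i\,\psi(t-\theta_i).
\]
Since $x(0)+x(T)=0$, the charge per lobe is $\int_0^Twy\,dt=-\sum_{l=1}^2p_lx(\theta_l)$. The terms with two secondary indices cancel because $\psi$ is odd. Thus
\begin{equation}\label{e:Jgen}
J=\frac{S\tan(T/2)-K}{2T},\qquad
S=\sum_{i,l}p_ip_l\sin(\theta_i-\theta_l),\qquad
K=\sum_{i,l}p_ip_l\,\phi(\theta_i-\theta_l),
\end{equation}
with $i\in\{3,4\}$ and $l\in\{1,2\}$. These sums agree with \eqref{e:SK} when no edge is forced.

Put $Z_p=\sum_{i=3}^4p_ie^{j\theta_i}$, $Z_s=\sum_{l=1}^2p_le^{j\theta_l}$ and $Z=Z_p+GZ_s$. The condition $y(0)=0$ reads $\Im(Ze^{-jT/2})=0$. At least one edge of positive height precedes $T$, so $\Im Z>0$. Hence
\begin{equation}\label{e:arg}
T=2\arg Z,\qquad \Re Z>0,\qquad S=\Im(Z_p\overline{Z_s}).
\end{equation}

\subsubsection{Signs of $S$ and $K$}
Both $Z_p$ and $Z_s$ lie in the closed upper half-plane. A bridge with a forced edge has a phasor with negative real part, so by \eqref{e:arg} at most one bridge has forced edges.

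Suppose it is the secondary. Then $Z_p=\zeta_p$ and $\arg Z\ge\arg\zeta_p$, which gives $\tau_2\ge T\ge\tau_3+\tau_4$. This is impossible for a forward design. Two cases remain. In both we use that $\phi$ is odd and strictly increasing on $(-\pi,\pi)$, so that $\phi(a)+\phi(b)>0$ whenever $a+b>0$.
\begin{itemize}
\item \emph{No edge is forced.} Then $S>0$ because $0<\arg\zeta_s<\arg\zeta_p<\pi$. Also
\[
K=[\phi(\tau_3-\tau_1)+\phi(\tau_4-\tau_2)]+[\phi(\tau_3-\tau_2)+\phi(\tau_4-\tau_1)]>0 .
\]
\item \emph{The primary has a forced edge.} Then $0<\arg Z_s<\pi/2<\arg Z_p\le\pi$, so $S>0$. If only edge 4 is forced, $K=\sum_l[\phi(\tau_l)+\phi(\tau_3-\tau_l)]>0$. If both are forced, $K=2\sum_l\phi(\tau_l)>0$.
\end{itemize}

\subsubsection{Monotonicity}
For a fixed pattern $(p_i)$, the numbers $S$ and $K$ are constants, and $\frac{d}{dG}\,2\arg Z=-2S/|Z|^2<0$. There are finitely many patterns, so $T_\infty(G)$ equals one of the $\tau_i$ for only finitely many $G$. Elsewhere the pattern is locally constant, and \eqref{e:Jgen} gives
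\[
J'(G)=-\frac{S}{T^2|Z|^2}\left(S\,\frac{T-\sin T}{1+\cos T}+K\right)<0 .
\]
Since $r_\infty$ is continuous, so is $J$. Hence $J$ is strictly decreasing. At $G^*$ we have $T=\Theta>\max_i\tau_i$, which gives \eqref{e:J} and \eqref{e:dJ}. \qed

For the switching orders of \cite{Bor}, the sign of $J^*$ is also immediate. Energy balance gives $G^*\Theta J^*=\int_0^\Theta uy\,dt=x(\tau_3)+x(\tau_4)$. Therefore
\[
(1+G^*)\Theta J^*=x(\tau_3)-x(\tau_1)+x(\tau_4)-x(\tau_2).
\]
As $x$ increases along the lobe, $J^*>0$ unless $\tau_1=\tau_3$ and $\tau_2=\tau_4$.

\subsection{One lobe of the loaded converter}

In this subsection and the next, $c$ and $C$ denote positive constants that depend only on the design and on $Y$. They may change from line to line. A tilde marks the solution of \eqref{e:model}. Symbols without it refer to the ideal converter with the same initial $(r,G)$. For the latter, put
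\[
Q(r,G)=\int_0^Twy\,dt,\qquad U(r,G)=\int_0^Tuy\,dt .
\]
Both $Q/M$ and $U/M$ are continuous functions of $(\rho,\gamma)\in(0,\infty)\times[0,1]$. Let $c_0=\sin\tau_0<1$. The estimates below hold uniformly on an unbounded set of states.

\begin{lemma}\label{l:one}
For sufficiently small $\varepsilon$, every lobe ends, and $\rho^+\ge c_0$. If $\rho\ge c_0$, then throughout the lobe
\begin{equation}\label{e:est}
|\tilde y-y|\le C\varepsilon r,\qquad |\tilde G(t)-G|\le Cr/\kappa,\qquad
|\tilde T-T|\le C\varepsilon,\qquad |r^+-f(r,G)|\le C\varepsilon r,
\end{equation}
and
\begin{equation}\label{e:charge}
\kappa(G^+-G)\ge Q-T\,I(G)-C\varepsilon r .
\end{equation}
If in addition $\tilde G>0$ on the lobe, then $|\kappa(G^+-G)-Q+T\,I(G)|\le C\varepsilon r$.
\end{lemma}

\begin{proof}
First let $\rho\ge c_0$, so that $M+|x(0)|\le Cr$. Run both systems on $[0,2\pi]$ under the timer alone. Since $|I(G)|\le C(1+G)$, Gronwall's inequality gives $|\tilde x|+|\tilde y|+\tilde G\le Cr$. Hence $|\tilde G'|\le Cr/\kappa$. The difference of the two tank states starts at zero and is driven by $-(\tilde G-G)w-\mu\tilde y=O(\varepsilon r)$. Thus
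\[
|\tilde x-x|+|\tilde y-y|\le C\varepsilon rt .
\]

On $[0,\tau_0]$ we have $y=r\sin t$. On $[0,T]$ the function $y$ is concave, because $u-Gw$ is nonincreasing and $x$ is increasing. Consequently $y(t)\ge c_0r(T-t)/\pi$ on $[\tau_0,T]$, and $y'(T^-)\le-c_0r/\pi$. Later edges only lower the voltage, so
\[
y(T+t)\le-(c_0r/\pi)\sin t\qquad(0\le t\le\pi/2).
\]
It follows that $\tilde y$ is positive on $(0,T-C\varepsilon]$ and negative at $T+C\varepsilon$. This proves \eqref{e:est}. Integrating the last equation of \eqref{e:model} gives the two charge estimates, since the clamp at $G=0$ can only add charge.

Next, $f\ge F(\pi/2)\ge2c_0M$ and $f\ge F(\pi)\ge r-2M$. Hence $r\le Cf$. By \eqref{e:est}, $r^+\ge(1-C\varepsilon)f$ and $c_0M^+\le(\frac12+C\varepsilon)f$. So $\rho^+\ge c_0$.

Now let $0<\rho<c_0$. The same comparison holds with errors $O(\varepsilon M)$. Since $y(\pi)=-\Im\zeta\le-cM$, the lobe ends before time $\pi$. As $\tilde x$ increases on the lobe,
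\[
r^+\ge M^++x(0)=M^++M-r\ge M^+ .
\]
The same inequality holds for a lobe of length zero.
\end{proof}

\subsection{Global convergence: proof of Theorem~\ref{t:main}}

By Lemma~\ref{l:one}, all lobes end, and after the first we may assume $\rho_k\ge c_0$. We find a neighborhood of the design on which the lobe map contracts, and then show that every orbit eventually stays in it. Each smallness condition on $\varepsilon$ depends only on the design and on $Y$.

\subsubsection*{Step 1: Local contraction}
Near $G^*$, equation \eqref{e:tri} gives $r_\infty=|\zeta|^2/(2\Re\zeta)$, which is smooth. Use the affine coordinates
\[
g=G-G^*,\qquad a=r-r^*-r_\infty'(G^*)\,g .
\]
For small $(a,g,\varepsilon)$ no edge is forced, the clamp is inactive, and the crossing is transversal. So the lobe map is $C^1$.

Since $0\le I'\le Y$, the coefficients of the variational equation differ from those of the ideal converter by $O(\varepsilon)$. The differentials of $r^+$, $\tilde T$ and $\int_0^{\tilde T}w\tilde y\,dt$ therefore equal those of $f$, $T$ and $Q$ at the design, up to $o(1)$. Here $o(1)$ tends to zero with $(a,g,\varepsilon)$, uniformly in the load. Also $d\tilde G(t)=dg+O(\varepsilon)$. Differentiating
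\[
\kappa(G^+-G)=\int_0^{\tilde T}\big(w\tilde y-I(\tilde G)\big)\,dt
\]
gives
\[
\kappa\,d(g^+-g)=d(Q-J^*T)-\ell\,dg+o(1),\qquad
\ell=\int_0^{\tilde T}I'(\tilde G)\,dt\in[0,\pi Y].
\]
The line $a=0$ is tangent to the curve $r=r_\infty(G)$. On that curve $f=r$ and $Q-J^*T=T_\infty(J-J^*)$. Put $b=-\Theta J'(G^*)$, which is positive by Theorem~\ref{t:J}. Then
\[
\frac{\partial(a^+,g^+)}{\partial(a,g)}=
\begin{pmatrix}-\cos\Theta+o(1)&o(1)\\[2pt] O(1)/\kappa&1-(b+\ell+o(1))/\kappa\end{pmatrix}.
\]
Use the norm $\max(\Lambda|a|,|g|)$, with $\Lambda$ so large that the lower left entry is at most $\Lambda b/(4\kappa)$ in modulus. The weighted row sums are at most
\[
|\cos\Theta|+o(1)\qquad\text{and}\qquad 1-\big(\tfrac34b+o(1)\big)/\kappa .
\]
Hence there is a fixed closed ball $\mathcal N$ about $(r^*,G^*)$ on which, for small $\varepsilon$, the lobe map has Lipschitz constant at most $1-b/(2\kappa)$. We take $\mathcal N$ small enough that $J'\le-c$ on it.

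\subsubsection*{Step 2: Large amplitudes do not persist}
Choose $G_1\in(0,G^*)$ with $\Re\zeta(G_1)>0$. Since $\Re\zeta_s>0$, we have $\Re\zeta\ge cM$ for $G\ge G_1$. As $\rho\to\infty$, uniformly in $G\ge0$,
\begin{equation}\label{e:Qinf}
Q/r\to\int_0^\pi w\sin t\,dt=\Re\zeta_s>0,\qquad I(G)/r\to0 .
\end{equation}
We can therefore fix $R>3$ such that, for small $\varepsilon$,
\begin{align}
\rho\ge R\ &\Longrightarrow\ \kappa(G^+-G)\ge cr,\label{e:big}\\
\rho\le R,\ G\ge G_1\ &\Longrightarrow\ f_\gamma(\rho)\le R-c .\label{e:trap}
\end{align}
The first implication follows from \eqref{e:charge} and \eqref{e:Qinf}. The second follows from \eqref{e:lim}, convexity and $f_\gamma(0)=2$.

The stored energy $H=\frac12(\tilde x^2+\tilde y^2+\kappa\tilde G^2)$ satisfies
\begin{equation}\label{e:H}
H'=u\tilde y-\mu\tilde y^2-\tilde G\,I(\tilde G),
\end{equation}
also when the clamp acts. Since $I\ge I(0)\ge-C$, we get $H^+-H\le Cr$.

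Suppose that $\rho_k\ge R$ for all large $k$. By \eqref{e:big}, $H_k-C\kappa G_k$ is then eventually nonincreasing for a suitable $C$. As $H_k\ge\kappa G_k^2/2$, the sequence $G_k$ is bounded. But \eqref{e:big} also makes $G_k$ grow by at least $c/\kappa$ per lobe, a contradiction. Hence $\rho_k<R$ infinitely often.

\subsubsection*{Step 3: Lower bound on the output voltage}
Fix $\eta>0$ so small that $G^*-2\eta>G_1$ and the arc $\{(r_\infty(G),G):|G-G^*|\le2\eta\}$ lies in the interior of $\mathcal N$. Consider the compact set
\[
\mathcal K=\{c_0\le\rho\le R,\ 0\le G\le G^*-\eta\}.
\]
Iterate the \emph{ideal} map from a point of $\mathcal K$. If $\Re\zeta(G)>0$, then $Q-J^*T$ tends to $T_\infty(J(G)-J^*)$, which is positive by Theorem~\ref{t:J}. Otherwise $r_k\to\infty$, and $Q-J^*T\to\infty$ by \eqref{e:Qinf}. In both cases the sum of $Q-J^*T$ over the first $N$ lobes exceeds $2$ for some $N$. This is an open condition on the starting point. By compactness we can always take $N\le N_0$, with $N_0$ fixed.

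Over $N_0$ lobes starting in $\mathcal K$, the true orbit stays within $C\varepsilon$ of the ideal one, by \eqref{e:est} and the Lipschitz continuity of $f$. For small $\varepsilon$, the gain moves by at most $\eta/2$, so $I\le J^*$ on these lobes. Summing \eqref{e:charge}, and using uniform continuity of $Q$ and $T$, shows that the block of $N$ lobes raises $G$ by at least $1/\kappa$.

Now divide the true orbit into blocks. Use the block just described when the state is in $\mathcal K$, and a single lobe otherwise.
\begin{itemize}
\item A block starting with $G\le G^*-\eta$ raises $G$ by at least $c/\kappa$. This was just shown for $\rho\le R$, and it follows from \eqref{e:big} for $\rho>R$. Within the block, $G_k$ is never more than $\eta/2$ below its starting value.
\item A block starting with $G>G^*-\eta$ ends with $G^+\ge G^*-3\eta/2$. Indeed, either \eqref{e:big} applies, or $G^+\ge G-CR(1+G)/\kappa$ by \eqref{e:est}.
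\end{itemize}
So some block starts above $G^*-\eta$, and all later blocks start at or above $G^*-3\eta/2$. Thus $G_k\ge G^*-2\eta$ for all large $k$.

\subsubsection*{Step 4: The tank follows the output voltage}
For $c_0\le\rho\le R$, the estimates \eqref{e:est} give
\[
|\rho^+-f_\gamma(\rho)|+|\gamma^+-\gamma|\le C\varepsilon .
\]
Steps 2 and 3, together with \eqref{e:trap}, now imply that $\rho_k\le R$ for all large $k$.

For $G\ge G_1$, the maps $f_\gamma$ contract $[0,R]$ with a common constant $\alpha<1$. Their fixed point $\rho_\infty(\gamma)$ is therefore Lipschitz in $\gamma$, with constant $4/(1-\alpha)$. The error $e_k=|\rho_k-\rho_\infty(\gamma_k)|$ satisfies $e_{k+1}\le\alpha e_k+C\varepsilon$. Hence
\begin{equation}\label{e:track}
|r_k-r_\infty(G_k)|\le C\varepsilon(1+G_k)\qquad\text{for all large }k .
\end{equation}

\subsubsection*{Step 5: Upper bound on the output voltage}
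Consider only indices $k$ from which the conclusions of Steps 3 and 4 hold. Then $r_k+1+|x_k|\le CG_k$.

Suppose that $G_k\ge G^*+\eta$. On this lobe $\tilde G=G_k(1+O(\varepsilon))\ge G^*$, so $I(\tilde G)\ge J^*$. On the ideal periodic orbit, energy balance gives $U=GT_\infty J(G)$. Integrate \eqref{e:H}, and use \eqref{e:est}, \eqref{e:track} and the uniform continuity of $T$ and $U/M$ on $[c_0,R]\times[0,1]$. This gives
\[
H_{k+1}-H_k\le G_k\Big[T_\infty(G_k)\big(J(G_k)-J^*\big)+o(1)\Big],
\]
where $o(1)\to0$ with $\varepsilon$, uniformly in $G_k$ and in the load. Now $T_\infty>\tau_0$, and $J(G_k)\le J(G^*+\eta)<J^*$ by Theorem~\ref{t:J}. So $H_{k+1}-H_k\le-c$ for small $\varepsilon$. Since $H\ge0$, some $G_k$ is below $G^*+\eta$.

Put $\Gamma_k=\sqrt{2H_k/\kappa}=\sqrt{G_k^2+x_k^2/\kappa}$, so that $G_k\le\Gamma_k\le(1+C\varepsilon)G_k$. A lobe starting with $G_k<G^*+\eta$ ends with $\Gamma_{k+1}\le G^*+2\eta$, and every other lobe decreases $\Gamma$. Hence $G_k\le G^*+2\eta$ for all large $k$.

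\subsubsection*{Step 6: The limit orbit}
By Steps 3--5 and the choice of $\eta$, every orbit eventually stays in $\mathcal N$. By Step 1 its successive differences then decay geometrically, so it converges to a fixed point in $\mathcal N$. The Lipschitz bound allows only one such point.

At the fixed point, \eqref{e:track} gives $r=r_\infty(G)+O(\varepsilon)$. The two-sided charge estimate of Lemma~\ref{l:one} then gives $J(G)-I(G)=O(\varepsilon)$. Since $J-I$ vanishes at $G^*$ and has derivative at most $-c$ on $\mathcal N$, we obtain $G=G^*+O(\varepsilon)$. Hence $r=r^*+O(\varepsilon)$ and $\tilde T=\Theta+O(\varepsilon)$.

The fixed point is thus interior to $\mathcal N$, and it is exponentially stable at the stated rate. No edge is forced there. The commutation angles are $\pi(\tilde T-\tau_4)/\tilde T$ and $\pi\tau_1/\tilde T$, which are within $O(\varepsilon)$ of $\sigma$ and $\delta$. \qed

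\subsection{Mixed timing: proof of Theorem~\ref{t:mixed}}

Place the crossings of the designed orbit at the times $k\Theta$. Let $z_k$ be $(-1)^k$ times the perturbation of $x+jy$ at time $k\Theta$. Let $\chi_k$ be the delay of the $k$th crossing, and $\xi_{i,k}$ the delay of the following edge $i$.

To first order, a delayed edge adds the impulse $h_i\xi_{i,k}$ to the current. Free motion multiplies the perturbation by $e^{-jt}$. Since the slope at the crossing is $r^*$,
\begin{equation}\label{e:lin}
z_{k+1}=-e^{-j\Theta}(z_k+v_k),\qquad v_k=j\sum_ih_i\xi_{i,k}e^{j\tau_i},\qquad \chi_k=-\Im z_k/r^* .
\end{equation}
Under mixed timing, $\xi_{i,k}=\chi_k$ for $i\in E$ and $\xi_{i,k}=0$ otherwise. The half-cycle map is smooth near the orbit, because no edge coincides with a crossing. Its Jacobian has characteristic polynomial
\[
P(\lambda)=\lambda^2+2\lambda\cos\Theta+1-\frac1{r^*}\sum_{i\in E}h_i\big[\lambda\cos(\Theta-\tau_i)+\cos\tau_i\big].
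\]
Using $\sum_{i=1}^4h_i\cos(\tau_i-\Theta/2)=2r^*\cos(\Theta/2)$, we find
\begin{align*}
P(1)&=\frac{2\cos(\Theta/2)}{r^*}\sum_{i\notin E}h_i\cos(\tau_i-\Theta/2)>0,\\
P(-1)&=\frac{2\sin(\Theta/2)}{r^*}\Big[2r^*\sin(\Theta/2)-\sum_{i\in E}h_i\sin(\Theta/2-\tau_i)\Big]>0 .
\end{align*}
The last bracket is positive because, by \eqref{e:y}, it exceeds $y(\Theta/2)>0$.

A real monic quadratic with $P(\pm1)>0$ has both roots in the open unit disc exactly when $P(0)<1$. If $P(0)>1$, it has a root outside the closed disc. This proves the criterion.

For a forward design, $\Re\zeta_s>0$ and $\Re\zeta>0$. Also $\cos\tau_1\ge\frac12\Re\zeta_s$ and $\cos\tau_3\ge\frac12\Re\zeta_p$. The sums in \eqref{e:crit} for the four listed sets are therefore at least
\[
\tfrac12G^*\Re\zeta_s,\qquad G^*\Re\zeta_s,\qquad \tfrac12\Re\zeta,\qquad \tfrac12\Re\zeta+\tfrac12G^*\Re\zeta_s,
\]
and all of these are positive.

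The empty set gives the sum zero. For the remaining sets, choose delays for which $6(\cos\tau_1,\dots,\cos\tau_4)$ is one of
\[
(5,-3,-1,-1),\qquad (1,1,3,-5),\qquad (1,1,-1,-1).
\]
Take $G^*$ slightly above $1$ and $\Theta=2\arg\zeta$. Then $\Re\zeta=(G^*-1)/3$, so $\Theta$ is slightly below $\pi$ and exceeds every $\tau_i$. These designs are forward, since $\Re\zeta_s>0>\Re\zeta_p$.

The first design makes the sum negative for every $E$ that contains 2 but not 1. The second does so for every $E$ that contains 4 but not 3. The third does so for the sets that are left, namely $\{3\}$, $\{3,4\}$ and $\{1,3,4\}$. \qed

\subsection{Zero dynamics: proof of Theorem~\ref{t:zero}}

Equation \eqref{e:lin} gives $z_{k+1}+2z_k\cos\Theta+z_{k-1}=-e^{-j\Theta}v_k-v_{k-1}$. Taking imaginary parts, the transfer function from $\xi_m$ to $\chi$ is
\[
\frac{h_m}{r^*}\,\frac{\lambda\cos(\Theta-\tau_m)+\cos\tau_m}{\lambda^2+2\lambda\cos\Theta+1}.
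\]
The poles are not real, so there is no cancellation. The identity
\[
\cos^2(\Theta-\tau_m)-\cos^2\tau_m=\sin\Theta\,\sin(2\tau_m-\Theta)
\]
locates the zero, because $|2\tau_m-\Theta|<\pi$.

If $\sigma=\delta$, then \eqref{e:inv} becomes
\begin{align*}
\sin(\tau_3-\Theta/2)&=(2G^*-1)\sin(\Theta/2-\hat\sigma)&&(s=0),\\
\sin(\tau_2-\Theta/2)&=(1-2/G^*)\sin(\Theta/2-\hat\sigma)&&(d=\pi).
\end{align*}
For $\sigma<\pi/2$ the last factor is positive, which gives the thresholds $1/2$ and $2$. \qed

\end{document}
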